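# Rank-Gramming: The Pass Complexity of Exact, Deterministic Top-$k$ N-Grams

Claude

*Autonomous unpublished manuscript*

## Abstract

The Intergrams algorithm of Curtin et al. finds the $k$ $n$-grams that appear in the most sequences of a dataset. It extends a beam of prefixes by one byte per pass. It is exact when the beam size $W$ is at least the number of frequent substrings of each length, but it reads the data $n-2$ times. We ask how many passes are necessary. For a dataset of $N$ bytes and $M$ bits of memory, we prove that the optimal number of deterministic passes is

$$\Theta\left(1+\min\left\{\frac{\log (n/\log M)}{\log(\log M/\log W)},\ \frac{\log (N/M)}{\log (M/W)}\right\}\right).$$

Under mild conditions on $n$ and $k$, this holds for all $M$ from $W\cdot\mathrm{poly}(n,\log N)$ up to $N$. Our main algorithm, *Rankgrams*, needs $O(\log n+\log W\log\log n)$ passes within the worst-case memory of Intergrams, at constant time per byte. The lower bound applies to every deterministic streaming algorithm. It also applies to randomized algorithms when $M\ge W^{1+\Omega(1)}$.

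## 1 Introduction

This paper answers one question: *how many times must a dataset be read before its top-$k$ $n$-grams are known exactly?*

Frequent $n$-grams are standard features for malware, text and genomic data, and selecting them can cost more than training the model. Curtin et al. (2025) asked whether they can be recovered accurately, deterministically and quickly. Their Intergrams algorithm keeps its working set in the processor cache, so that each pass runs at the speed of the disk. The running time is then proportional to the number of passes, which is $n-2$. That is cheap for $n=6$, but malware analysis also uses $n$ as large as $1024$ (Raff et al. 2019).

We determine the best possible trade-off between passes and memory, up to a constant factor in passes. For large datasets it has a simple form. If a beam of size $W$ suffices and the memory is $W^c$, then *a constant number of passes can, on average, multiply the length of the known $n$-grams by $c$, and no deterministic algorithm does better*. This remains true as $c$ approaches $1$, which is the regime of Intergrams. Table 1 lists special cases.

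| Memory $M$ | Dataset size $N$ | Optimal deterministic passes |
|---|---|---|
| $W^{c}$, $c\ge2$ | at least $M^{2\log n}$ | $\Theta(1+\log(n/\log M)/\log c)$ |
| $W^{1+\varepsilon}$, $\varepsilon\le1$ | at least $M^{2\log n}$ | $\Theta(\varepsilon^{-1}\log(n/\log W))$ |
| $W^{1+\varepsilon}$, $\varepsilon\le1$ | $W^3$ | $\Theta(\varepsilon^{-1})$ |

*Table 1: Consequences of Theorem 2. Neither $c$ nor $\varepsilon$ has to be constant.*

Curtin et al. count an $n$-gram once per sequence, and remark that counting all occurrences is easier. Our results make this a provable separation. With the same memory, that variant takes two passes.

## 2 Problem Formalization and Notation

Fix an alphabet of $\sigma\ge5$ letters, which we call bytes. Logarithms are binary, and hidden constants depend only on $\sigma$ unless indicated. The dataset $\mathbf S=(s_1,\dots,s_m)$ has total length at most $N$, including end-of-sequence marks. It contains at least $k$ distinct $n$-grams. The *count* of a word $x$ is

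$$f(x)=|\{i: x\text{ occurs in }s_i\}|.$$

The task is to output $k$ $n$-grams of largest count, with ties broken arbitrarily.

Let $\tau$ be the $k$-th largest count of an $n$-gram. A word is *frequent* if its count is at least $\tau$, so every substring of a frequent word is frequent. The *width* of the dataset is

$$\max_{1\le j\le n}|\{\text{frequent } j\text{-grams}\}|.$$

If Intergrams keeps at least this many prefixes, it is exact. Indeed, by induction every frequent $j$-gram is a candidate, and it outranks all infrequent candidates. With $W$ prefixes, Intergrams stores a trie of $O(nW)$ nodes.

An algorithm is given $n,k,N$ and $W\ge2$, and must be correct on every dataset of width at most $W$. In each *pass* it reads the dataset in the same order. Its whole state has $M$ bits, and its output is a function of its final state. The lower bounds assume nothing else about it. A *cell* is a machine word of $O(\log N)$ bits. We write

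$$B=M/W,\qquad c=\log M/\log W.$$

## 3 Related Work

Hash-gramming and its successors (Raff and Nicholas 2018; Raff et al. 2019, 2025) use few passes, but their guarantees rely on hashing or sampling and on Zipfian counts. The analysis of Intergrams also assumes a Zipf law, and bounds the probability mass recalled.

Pruning by prefixes is the Apriori principle (Agrawal and Srikant 1994). Berberich and Bedathur (2013) apply it to $n$-grams with one scan per length. They also give a method that avoids repeated scans by sorting all suffixes, which needs storage at least proportional to the dataset.

Length doubling is due to Karp, Miller and Rosenberg (1972). In work on differential privacy, Bernardini et al. (2025) double by counting all pairs of frequent words. In our setting this gives $O(\log n)$ passes with $W^2$ counters. Guo, Holland and Wu (2026) avoid the quadratic cost by extending each frequent word through a trie of suffixes of frequent words. Their search advances one letter at a time. Rankgrams uses the same candidate extensions, but searches them by rank.

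For counting all occurrences, the relevant tool is the summary of Misra and Gries (1982) with the tail analysis of Berinde et al. (2010). Proposition 1 is a direct application. Lemma 3 combines this summary with multi-pass filtering in the style of Munro and Paterson (1980).

Our randomized lower bound is a reduction from tree pointer jumping, whose hardness follows from round elimination (Miltersen et al. 1998; Sen and Venkatesh 2008; Chakrabarti, Cormode and McGregor 2008). Our deterministic lower bound follows the outline of pass elimination (Guha and McGregor 2008). Its mixing of indistinguishable inputs is related to the strong fooling sets of Chakrabarti and Kale (2016). Both constructions use the recursive patterns of Zimin (1984). We know of no earlier pass lower bound for datasets of bounded width.

## 4 Warmup: Counting Every Occurrence

The Misra–Gries summary with $q$ counters works as follows. Whenever it holds $q+1$ distinct items, it cancels one occurrence of each. An item survives if it has more occurrences than there are cancellation rounds. On a stream of $R$ items there are at most $R/(q+1)$ rounds.

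**Proposition 1.** *Suppose counts, and hence width, are defined by total occurrences. Then two deterministic passes find the top-$k$ $n$-grams while storing $O(nW)$ $n$-grams and counters.*

The reason is that small width limits the total number of occurrences of infrequent $n$-grams. This fails when we count once per sequence, because an infrequent prefix may fill most of a long sequence. All later results concern counting once per sequence.

## 5 Rankgrams: N-Gramming on Ranks

Suppose a set $P$ of at most $W$ words contains every frequent $\ell$-gram. Then every frequent $2\ell$-gram has the form $uv$ with $u,v\in P$. Intergrams would discover $v$ in $\ell$ passes. However, $v$ is identified by its rank in the sorted list $P$, which has only $\lceil\log_bW\rceil$ digits in base $b$. Rankgrams runs the beam search on these digits.

**Algorithm 1: Rankgrams, with base $b\ge2$.**

1. Set $\ell\leftarrow\ell_0:=\min\{n,\lceil\log_\sigma(bW)\rceil\}$. Count all $\ell$-grams in one pass, and let $P$ be the top $W$.
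2. While $\ell<n$, perform a *stage*:
   1. Set $j\leftarrow\min\{\ell,n-\ell\}$. Let $V$ be the sorted set of length-$j$ suffixes of words in $P$.
   2. Write the rank of each $v\in V$, starting from $0$, with $t=\lceil\log_bW\rceil$ base-$b$ digits. Let $V_\alpha$ be the set of words whose rank begins with the digits $\alpha$.
   3. Start with the *keys* $(u,\text{empty})$ for $u\in P$. The count of a key $(u,\alpha)$ is the number of sequences that contain $uv$ for some $v\in V_\alpha$.
   4. Repeat $t$ times: extend each key by every digit, count the new keys in one pass, and keep the top $\sigma(\ell+1)W$ among those with positive count.
   5. Each key now names one word $uv$. Let $P$ be the top $W$ of these words, and set $\ell\leftarrow\ell+j$.
3. Return the top $k$ words of $P$.

A key represents many words, so it can have a high count even if none of them is frequent. Sorting $V$ ensures that such keys cannot overflow the beam.

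**Lemma 1.** *If the width is at most $W$, then in each pass at most $\sigma(\ell+1)W$ keys have count at least $\tau$.*

**Theorem 1.** *Let $b,W\le N$. Rankgrams is exact on datasets of width at most $W$. It uses $O(bnW)$ cells and*

$$1+\lceil\log(n/\ell_0)\rceil\,\lceil\log_bW\rceil$$

*passes. Each pass takes $O(1)$ time per byte, and the work between passes is polynomial in $bnW$. If $b$ varies between stages, then $O(nW)$ cells and $O(\log n+\log W\log\log n)$ passes suffice.*

The user does not have to trust the bound $W$. If every count discarded in steps 1 and 2 is below the $k$-th output count, the answer is correct whatever the width. This test succeeds whenever the width is at most $W$.

Two further algorithms are better when the memory is large or the dataset is small.

**Lemma 2.** *For an integer $a\ge2$, the problem can be solved deterministically in $1+\lceil\log_a(n/\ell_0)\rceil$ passes with $O(W^a+bnW)$ cells.*

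**Lemma 3.** *The problem can be solved deterministically in $2+2\lceil\log_b(N/W)\rceil$ passes with $O(b(n\log N)^3W)$ bits.*

## 6 Theory: The Optimal Number of Passes

We now show that the best of these three algorithms is optimal. For a sufficiently large constant $C$, assume

$$W\ge2(k+n),\qquad n\ge24\log M,\qquad C(n\log N)^4\,W\le M\le N. \tag{1}$$

The second condition excludes lengths near those at which a table of all $n$-grams fits in memory. The third allows a polynomial overhead per beam entry. Define

$$\Lambda=1+\min\left\{\frac{\log(n/\log M)}{\log c},\ \frac{\log(N/M)}{\log B}\right\}.$$

**Theorem 2.** *Under (1), the minimum number of passes of a deterministic algorithm with $M$ bits of memory is $\Theta(\Lambda)$.*

The lower bound has two parts. Both hold for every $k$ allowed by (1), including $k=1$, and even if the algorithm is told that $\tau=m$.

**Theorem 3.** *Assume (1) and $B\le W^{1/80}$. Every deterministic algorithm needs $\Omega(\Lambda)$ passes.*

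**Theorem 4.** *Fix $\delta>0$, and assume (1) and $B\ge W^\delta$. Every randomized algorithm that succeeds with probability at least $2/3$ needs $\Omega_\delta(\Lambda)$ passes.*

Theorem 3 is the harder part. The algorithm has room to store all frequent words of all lengths, so the difficulty cannot come from the size of the answer. Moreover, every substring of a hidden answer is itself frequent. The algorithm may therefore start anywhere inside the answer and join overlapping pieces.

Our construction hides a root-to-leaf path in a tree. A Zimin pattern arranges that any substring revealing $w+d$ variables reveals the first $d$ steps of the path. Only $w$ variables remain free, at every offset and every length, and this keeps the width small.

Each node of the tree owns a set of substrings. Initially each substring is assigned one sequence, its *color*, from which it is missing. Thus none of them appears in all sequences. After seeing a pass, the adversary selects a node about which the algorithm remembers little. It then takes sequence $i$ from a separate coloring $\pi_i$ that the algorithm cannot distinguish from the others. The next lemma shows that this can restore almost all substrings of that node.

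**Lemma 4.** *Let $\Pi$ contain at least a $2^{-D}$ fraction of the maps $U\to\mathbb Z_h$. There are $\pi_0,\dots,\pi_{h-1}\in\Pi$ such that*

$$|\{z\in U:\pi_i(z)=i\text{ for some }i\}|\le |U|/h+h\sqrt{D|U|}.$$

The adversary uses only five levels of the tree per pass. Each doubling of the length provides $\Theta(\log W/\log B)$ levels, matching the number of passes in a stage of Rankgrams.

## 7 Conclusion

We determined, up to a constant factor, how many passes deterministic top-$k$ $n$-gramming requires. Searching over ranks removes the linear dependence on $n$, and no deterministic method improves on the resulting trade-off.

These are worst-case asymptotic results. We have not implemented Rankgrams, and we claim no speedup for small $n$. Two cases remain open: the exact complexity when $M/W$ is below the overhead in (1), and the power of randomization when $M=W^{1+o(1)}$.

## Appendix A: Proofs

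### A.1 Upper bounds

**Proof of Proposition 1.** The shortest infrequent prefix of an infrequent $n$-gram extends a frequent or empty word by one byte. There are at most $\sigma nW$ such prefixes, and each has fewer than $\tau$ occurrences. Infrequent $n$-grams therefore have fewer than $\sigma nW\tau$ occurrences in total.

Run Misra–Gries with $q=\sigma nW+W$. Each round cancels more than $\sigma nW$ infrequent occurrences, so there are fewer than $\tau$ rounds. Every frequent $n$-gram survives. A second pass counts the survivors exactly. ∎

**Proof of Lemma 1.** Let $(u,\alpha)$ have count at least $\tau$, and let $z$ be the longest common prefix of $V_\alpha$. Every sequence counted for this key contains $uz$, so $uz$ is frequent. Its length lies between $\ell$ and $\ell+j\le n$. There are at most $(\ell+1)W$ such frequent words, so it suffices to show that each arises from at most $\sigma$ keys of the pass.

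The word $uz$ determines $u$ and $z$. The sets $V_\alpha$ of one pass are disjoint intervals of the sorted list $V$. If $|z|=j$, then $V_\alpha=\{z\}$, which determines $\alpha$. Otherwise $V_\alpha$ contains two consecutive elements of $V$ whose longest common prefix is exactly $z$. The byte following $z$ increases at each such pair, so $V$ has at most $\sigma-1$ of these pairs. ∎

**Proof of Theorem 1.** We show by induction that $P$ contains all frequent $\ell$-grams. This holds after step 1.

Let $uv$ be frequent, with $|u|=\ell$ and $|v|=j$. Its first $\ell$ bytes and its last $\ell$ bytes are frequent words, so $u\in P$ and $v\in V$. For every prefix $\alpha$ of the rank of $v$, the key $(u,\alpha)$ has count at least $\tau$. By Lemma 1, all these keys are kept. The final keys carry exact counts of words, and at most $W$ of those words are frequent. Hence $uv$ enters the new $P$.

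The same induction justifies the test stated after the theorem. Let $\tau'$ be the $k$-th output count. If nothing of count at least $\tau'$ is discarded, then the final $P$ contains every $n$-gram of count at least $\tau'$. If the width is at most $W$, then $\tau'=\tau$ and nothing of that count is discarded.

There are $\lceil\log(n/\ell_0)\rceil$ stages, each of $t$ passes. In a stage, build the automata of Aho and Corasick (1975) for $P$ and for $V$. Each has $O(\ell W)$ states and identifies, in constant time per byte, the word of its set ending at the current position, if any. A circular buffer stores the matches from $P$ for $j$ positions. Together they detect each occurrence of a pair $uv$.

Store the previous keys in a static dictionary, which can be built deterministically with linear space and constant lookup time (Hagerup, Miltersen and Pagh 2001). Each key points to $b$ counters. Each counter also records the last sequence that incremented it, so that no sequence is counted twice. A stage thus uses $O(b\ell W)$ cells and constant time per byte.

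Finally, take $b=2$ in step 1 and $b=2\lceil n/\ell\rceil$ in each stage. The memory is $O(nW)$ cells. The $i$-th stage from the end has $b\ge2^i$, so the number of passes is at most

$$1+\sum_{i=1}^{\lceil\log n\rceil}\left\lceil\frac{\log W}{i}\right\rceil=O(\log n+\log W\log\log n).\qquad∎$$

**Proof of Lemma 2.** Begin with step 1. To go from $\ell$ to $\ell'=\min\{n,a\ell\}$, cover an $\ell'$-gram by at most $a$ windows of length $\ell$ at fixed offsets. If the word is frequent, all these windows lie in $P$. Use one counter for each tuple of elements of $P$, count in one pass, and keep the top $W$ words. ∎

**Proof of Lemma 3.** Let $q=bnW$. Each phase saves a set of at most $nW$ words. An occurrence of an $n$-gram is *active* if it has a prefix in every set saved so far. A phase has two passes.

In the first pass, for each $j\le n$, run Misra–Gries with $q$ counters on the length-$j$ prefixes of active occurrences. Let $T$ be the set of words all of whose nonempty prefixes survive. It includes the empty word. Let $E$ consist of the one-byte extensions of words in $T$ that lie outside $T$ and have length at most $n$.

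In the second pass, compute $f$ on $E$ and on the $n$-grams in $T$. Merge these $n$-grams into a running top-$k$ set. Save the top $nW$ words of $E$.

After each phase, every frequent $n$-gram has either been merged or is still active. Indeed, if it is not in $T$, then its shortest prefix outside $T$ belongs to $E$. That prefix is frequent, and at most $nW$ words of $E$ are frequent, so it is saved.

Suppose a phase starts with $R$ active occurrences. No word of $E$ survived in its summary, so each is a prefix of at most $R/(q+1)$ of them. Therefore at most $R/b$ remain active, and none remain if $R\le q$. After $1+\lceil\log_b(N/W)\rceil$ phases, all frequent n-grams have been merged.

We store $O(nq+nW\log N)$ words with counters, each taking $O(n+\log N)$ bits. ∎

**Proof of Theorem 2.** Take $b=\lceil B^{1/8}\rceil$. Then $\ell_0=\Omega(\log M)$, so $\lceil\log(n/\ell_0)\rceil=O(\log(n/\log M))$.

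If $c\le4$, use Theorem 1 and note that

$$\lceil\log_bW\rceil\le1+\frac8{c-1}=O(1/\log c).$$

If $c>4$, use Lemma 2 with $a=\lfloor c/2\rfloor$, for which $W^a\le\sqrt M$. These two cases give the first term of $\Lambda$. Lemma 3 gives the second, because $\log(N/W)=\log(N/M)+\log B$.

By (1), all three algorithms use $O(B^{7/8}W+M^{3/4})$ bits. This is at most $M$ when $C$ is large. The lower bound follows from Theorem 3 and from Theorem 4 with $\delta=1/80$. ∎

### A.2 An encoding for both lower bounds

We use the letters $0,1,\diamond,\#,\flat$. By (1), we may assume that $n$, $W$ and $B$ exceed any fixed constant. At least one pass is always necessary.

A *pattern* is a list of $L$ variables, with repetitions. Variables take values in $\{0,1\}^\kappa$, and we require

$$L\le2^\kappa,\qquad 3\kappa L\le n. \tag{2}$$

An assignment $y$ defines a *record* $x(y)$ as follows. For each position of the pattern, write a *block* consisting of $\diamond$, the position in $\kappa$ bits, and the value of the variable there. Then pad with zeros to length $n$.

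A word containing a complete block can occur in records at only one offset. A substring of a record covers an interval of complete blocks, possibly empty, and meets at most two other blocks.

The *filler* is a binary word of length $n+k-2$ with $k-1$ distinct $n$-grams. A prefix of a de Bruijn word will do, since $k\le M\le2^n$. Each of our sequences consists of the filler and some records, joined by a separator. Some sequences use the separator $\#$, and the others use $\flat$.

Call a word *common* if it occurs in every sequence. A common word contains no separator, so it lies in the filler or in a record. The filler contributes at most $k+n\le W/2$ words of each length. This gives the following fact.

**Observation 1.** *Suppose that some record is common, and that for each length at most $W/2$ substrings of records are common. Then $\tau=m$ and the width is at most $W$. Every correct output consists of common $n$-grams and includes a record.*

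### A.3 The deterministic lower bound

**Proof of Lemma 4.** Let $\rho:U\to\mathbb Z_h$ be uniform. Let $\Delta(\rho)$ be its Hamming distance from $\Pi$, and let $\mu=\mathbb E\Delta$. Changing one coordinate changes $\Delta$ by at most one. The inequality of McDiarmid (1989) therefore gives

$$\Pr[\Delta\le\mu-s]\le \exp(-2s^2/|U|)\qquad(s\ge0).$$

Taking $s=\mu$ gives $2^{-D}\le \exp(-2\mu^2/|U|)$, so $\mu\le\sqrt{D|U|}$.

Let $\pi_i$ be a member of $\Pi$ nearest to the map $\rho+i$. If $\pi_i(z)=i$, then either $\rho(z)=0$ or $\pi_i$ differs from $\rho+i$ at $z$. Each $\rho+i$ is uniform. The expected size of the set in the lemma is thus at most $|U|/h+h\mu$, and some $\rho$ attains this bound. ∎

We now prove Theorem 3.

**Parameters.** Choose $K=2^\kappa$ with $B^7\le K\le B^8$. Then $2n\le K\le W^{1/10}$. Let $g$ be the largest integer with $2nK^{2g+2}\le W$, and put $w=2g$. We have

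$$2nK^{w+2}\le W<2nK^{w+4},\qquad \tfrac14\log W\le g\kappa\le\tfrac12\log W. \tag{3}$$

The lower bound on $g\kappa$ follows from $g\ge(\log_KW-5)/2$ and $\log_KW\ge10$. Set

$$r=\left\lfloor\min\left\{g\log\frac{n}{12\log W},\ \frac{\log(N/M)}{\kappa}\right\}\right\rfloor,\qquad h=16n^3,\qquad D=\frac{K^w}{h^4}.$$

Since $1<c\le2$, we have $g\ge1/(32(c-1))\ge1/(32\log c)$. Together with $n\ge24\log M$ and $\kappa\le8\log B$, this gives $r+1=\Omega(\Lambda)$. It suffices to show that at least $r/5$ passes are needed, and we may assume $r\ge1$.

**The pattern.** Split the variables $1,\dots,r+w$ into consecutive groups $G_1,\dots,G_J$ of size $g$, the last possibly shorter. Thus $J=2+\lceil r/g\rceil$. Let $Z_0$ be empty and

$$Z_i=Z_{i-1}\,G_i\,Z_{i-1}.$$

Our pattern is $Z_J$. Its length satisfies $L\le8g\,2^{r/g}$, so (3) and the choice of $r$ give $3\kappa L\le n$. Hence $r\le L\le n\le K$, and (2) holds.

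**Lemma 5.** *An interval of the pattern with at least $w+d$ distinct variables contains all the variables $1,\dots,d$.*

*Proof.* Suppose the interval misses a variable $e\le d$, with $e\in G_i$. The pattern consists of copies of $Z_i$ separated by single groups of index greater than $i$. The interval contains no complete $Z_i$, so it meets at most one of these separating groups. It therefore has at most $ig-1+g$ distinct variables. Since $e>(i-1)g$, this is less than $e+2g\le d+w$, a contradiction. ∎

Regard the assignments $u\in[K]^d$ to the first $d$ variables as the depth-$d$ nodes of a $K$-ary tree of depth $r$. The record $x(y)$ is *below* $u$ if $y_{\le d}=u$.

For $1\le d\le r$, a *$d$-window* is an interval of the pattern with exactly $w+d$ distinct variables. There is at least one $d$-window, and there are at most $n^2$. For a node $u$ of depth $d$, let $U_u$ be the set of words that records below $u$ spell on $d$-windows. By Lemma 5, each such word reveals $u$ and the values of exactly $w$ other variables. Consequently:

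- The sets $U_u$ of one depth are disjoint, and $K^w\le|U_u|\le n^2K^w$.
- Each word of $U_u$ occurs in a $K^{-w}$ fraction of the records below $u$, and in no other record.

**The datasets.** Let $U^d$ be the union of the sets $U_u$ at depth $d$. For a coloring $\pi:U^d\to\mathbb Z_h$, let $s_{d,i}(\pi)$ consist of the filler and all records that contain no word of color $i$. Its separator is $\#$ if $i=0$, and $\flat$ otherwise.

The dataset consists of *batches* $r,r-1,\dots,1$, in this order. Batch $d$ is a *mixture* of colorings $\pi_0,\dots,\pi_{h-1}$ of $U^d$, meaning the list

$$s_{d,0}(\pi_0),\ \dots,\ s_{d,h-1}(\pi_{h-1}).$$

The batch *deletes* $z\in U^d$ if $\pi_i(z)=i$ for some $i$. A deleted word is not common. A record that contains no deleted word is common.

Each sequence has length at most $(n+1)K^{r+w}+k+n\le WK^r$. The total length is therefore at most $16n^4WK^r\le MK^r\le N$.

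Say that the dataset *follows* a leaf $v$ if, for every $d$, batch $d$ deletes all of $U_u$ for every sibling $u$ of $v_{\le d}$.

**Lemma 6.** *If the dataset follows $v$, then every common record is below $v$. For each length, at most $W/2$ substrings of records are common.*

*Proof.* Let $z$ be a common substring of $x(y)$. Suppose first that its complete blocks involve $w+d$ variables, with $d\ge1$. Then it covers an $e$-window for every $1\le e\le d$. If some $e\le d$ were the first index with $y_e\ne v_e$, then $z$ would contain a deleted word. Hence $y_{\le d}=v_{\le d}$. The case $d=r$ proves the first claim.

By Lemma 5, only $w$ variables of the complete blocks remain undetermined. If the complete blocks involve at most $w$ variables, the same bound is immediate. Including the two partial blocks, $z$ is determined by its length, its offset and at most $w+2$ values. There are at most $nK^{w+2}\le W/2$ possibilities for each length. ∎

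**Deficiency.** Let $u$ be a node of depth at most $d$, and let $U^d_u$ be the union of $U_{u'}$ over its depth-$d$ descendants $u'$. For a nonempty set $\Pi$ of colorings of $U^d$, define

$$\operatorname{def}(\Pi,u)=|U^d_u|\log h-\log\big|\{\pi|_{U^d_u}:\pi\in\Pi\}\big|\ \ge0.$$

A set is contained in the product of its projections. So, if $u$ has depth less than $d$,

$$\sum_{u'\text{ child of }u}\operatorname{def}(\Pi,u')\le\operatorname{def}(\Pi,u). \tag{4}$$

**Lemma 7.** *Let $v$ have depth $d-1$, and suppose $\operatorname{def}(\Pi,v)\le D$. For every child $v'$ of $v$, there is a mixture of members of $\Pi$ with two properties. It deletes all of $U_u$ for every sibling $u$ of $v'$. At most a $1/(8r)$ fraction of the records below $v'$ contain a word that it deletes.*

*Proof.* By averaging, we can fix a coloring of the siblings' sets such that the members of $\Pi$ agreeing with it realize at least a $2^{-D}$ fraction of the colorings of $U=U_{v'}$. Apply Lemma 4 to these colorings of $U$. Extend the resulting colorings to members $\pi_0,\dots,\pi_{h-1}$ of $\Pi$ that agree with the fixed coloring.

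A word $z$ of a sibling has the same color $i$ in all of them. Thus $\pi_i(z)=i$, and $z$ is deleted.

Since $D\le|U|/h^4$, at most $2|U|/h$ words of $U$ are deleted. The fraction of records below $v'$ that contain one is at most

$$\frac{2|U|}{hK^w}\le\frac{2n^2}{h}=\frac1{8n}\le\frac1{8r}.$$

No other word of $U^d$ occurs in those records. ∎

We refer to fixing batch $d$ in this way as *opening* $v'$.

**Proof of Theorem 3.** Suppose a deterministic algorithm uses $p$ passes, with $5p<r$.

The adversary maintains a node $v$ of some depth $e$. Batches $1,\dots,e$ have been fixed by opening the nodes on the path to $v$. For each $d>e$ it holds a nonempty set $\Pi_d$ of colorings of $U^d$. A *completion* is a dataset obtained by choosing, for each $d>e$, any mixture of members of $\Pi_d$.

The *damage* of a node is the fraction of records below it that contain a word deleted by a fixed batch. We keep the damage of $v$ at most

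$$\beta_e=\frac e{8r}\left(1-\frac1{2r}\right)^{-e}\le\frac14.$$

After $t$ passes we also require:

1. The depth is $e=5t$.
2. All completions lead to the same state at the end of pass $t$.
3. $\sum_{d>e}\operatorname{def}(\Pi_d,v)\le D$.

For $t=0$, take $v$ to be the root and let each $\Pi_d$ contain all colorings. Now let $t<p$. Call batch $d$ *far* if $d>5t+5$. The far batches come first in the stream.

*Fixing the states on the far batches.* Process these batches in stream order. Inductively, all completions enter batch $d$ in the same state during pass $t+1$.

First retain one member of $\Pi_d$ for each restriction to $U^d_v$. This leaves the deficiency unchanged. For each remaining $\pi$, run the algorithm from the entry state on $s_{d,0}(\pi),\dots,s_{d,h-1}(\pi)$, and list the $h$ states at the ends of these sequences. There are at most $2^{hM}$ lists. Keep the colorings with the most popular list, which raises the deficiency by at most $hM$.

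Every mixture of the retained colorings produces this same list. Indeed, sequence $i$ takes the same starting state to the same ending state, whichever retained coloring supplies it. Thus all completions leave the batch in one state.

After all far batches have been processed, their total deficiency at $v$ is at most $D+rhM$.

*Descending five levels.* Repeat the following step five times. Let $X$ be the total deficiency of the far batches at the current node $v$, whose depth is $e$. By (4), at least $(1-1/(2r))K$ children have far deficiency at most $2rX/K$. The average damage of all children equals the damage of $v$. So one of these children, $v'$, has damage at most $\beta_e/(1-1/(2r))$.

Batch $e+1$ is not far, and its set of colorings has not been changed during this pass. By requirement 3 and (4), its deficiency at $v$ is at most $D$. Open $v'$ using Lemma 7, and move to $v'$. Its damage is now at most

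$$\frac{\beta_e}{1-1/(2r)}+\frac1{8r}\le\beta_{e+1}.$$

After five steps, the far deficiency is at most $(2r/K)^5(D+rhM)$. We claim this is at most $D$. We have $(2r/K)^5\le1/2$, so it suffices to check that $64r^6h^5M\le K^{w+5}$. By (3), $r\le n$ and $B\ge32n^4$,

$$64r^6h^5M\le2^{27}n^{22}B\,K^{w+4}\le B^7K^{w+4}\le K^{w+5}.$$

This restores requirement 3. We have only shrunk the set of completions. All of them leave the far batches in the same state, and the rest of the stream is now fixed. So requirement 2 is restored as well.

*Two indistinguishable datasets.* After pass $p$, all completions produce the same output. Continue descending until depth $r-1$, each time opening a child of least damage. By (4) all remaining deficiencies stay at most $D$, and the bound $\beta_e$ is preserved.

At depth $r-1$ the damage is at most $1/4$. Hence at least two children $v'$ and $v''$ have damage at most $1/2$. Opening either one gives a completion that follows that leaf. In each, the damage of the leaf is at most $1/2+1/8<1$, so some record is common.

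By Lemma 6 and Observation 1, both datasets have width at most $W$. A correct output for the first includes a record below $v'$. That record is not common in the second dataset, so the same output is incorrect there. This contradiction shows that $5p\ge r$. ∎

### A.4 The randomized lower bound

In *tree pointer jumping*, player $d\in\{1,\dots,r\}$ holds a function $\phi_d:[K]^{d-1}\to[K]$. These functions define a path $y^*$ by $y^*_d=\phi_d(y^*_{<d})$. In each round the players speak in the order $r,\dots,1$, and each writes $M$ bits on a blackboard. The output is a function of the blackboard.

The following round elimination bound is standard (see Chakrabarti, Cormode and McGregor 2008). We include its proof for completeness.

**Lemma 8.** *On uniform inputs, a protocol with $p<r$ rounds outputs $y^*_r$ with probability at most $1/K+p\sqrt{rM/K}$.*

*Proof.* By averaging, we may fix any random coins. We induct on $p$, and the case $p=0$ is immediate.

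The inputs of players $2,\dots,r$ split into $K$ independent instances $X_1,\dots,X_K$ of depth $r-1$. Player 1 holds an independent uniform index $j$. Let $T$ be the first-round messages of players $r,\dots,2$. It is independent of $j$, and

$$\sum_iI(X_i;T)\le H(T)\le rM.$$

By Pinsker's inequality and concavity, the law of $X_j$ given $T$ has expected total variation distance at most $\sqrt{rM/K}$ from uniform. Let $s$ be the success probability. Fix $j$ and $T$ so that the conditional success probability minus this distance is at least $s-\sqrt{rM/K}$.

Conditioned on $T$, the players' inputs remain independent, because a transcript defines a product set. Given an instance of depth $r-1$, players $2,\dots,r$ embed it as $X_j$. Each privately samples the rest of their input, conditioned on their part of $X_j$ and on $T$. If that event is impossible, they choose arbitrarily. They then run the remaining $p-1$ rounds. Everyone can compute the messages of player 1, whose input is fixed.

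On uniform inputs, this protocol succeeds with probability at least $s-\sqrt{rM/K}$. The induction hypothesis finishes the proof. ∎

**Proof of Theorem 4.** We choose new parameters:

$$\kappa=\lfloor\tfrac15\log W\rfloor,\qquad Q=2^\kappa,\qquad a=\lceil2\log M/\kappa\rceil,\qquad K=Q^a.$$

Then $M^2\le K\le M^3$ and $a=O(c)$. Let

$$r=\left\lfloor\min\left\{\frac{\log\min\{n/(3\kappa),Q\}}{\log(a+1)},\ \frac{\log N}{3\log M}\right\}\right\rfloor.$$

Since $n\le W$, we have $\min\{n/(3\kappa),Q\}\ge\frac12(n/\log M)^{1/5}$. Since $c\ge1+\delta$, we also have $\log(a+1)=O_\delta(\log c)$ and $\log M=O_\delta(\log B)$. Thus $r+1=\Omega_\delta(\Lambda)$. We may assume $r\ge2$, and we show that $r$ passes are needed.

Represent $y_d\in[K]$ by $a$ variables $y_{d,1},\dots,y_{d,a}$ of $\kappa$ bits each. We say that these variables have *level* $d$. Let $Z_0$ be empty and

$$Z_d=Z_{d-1}\,y_{d,1}\,Z_{d-1}\,y_{d,2}\cdots y_{d,a}\,Z_{d-1}.$$

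The pattern $Z_r$ has length $L=(a+1)^r-1$, so (2) holds and $r\le n$.

Player $d$ builds one sequence from the filler and all records $x(y)$ with $y_d=\phi_d(y_{<d})$. Player 1 uses the separator $\#$, and the others use $\flat$. The sequences arrive in the order $r,\dots,1$. Their total length is at most

$$r\big((n+1)K^{r-1}+W\big)\le K^r\le N.$$

The record $x(y^*)$ is common. To bound the width, let $z$ be a common substring of a record $x(y)$, and let $I$ be its interval of complete blocks. Suppose $I$ is nonempty. Let $d\in\{0,\dots,r\}$ be maximal such that $I$ contains every variable of level at most $d$.

For each $1\le e\le\min\{d+1,r\}$, player $e$ has a record $x(y')$ containing $z$, necessarily at the same offset. So $y'$ agrees with $y$ on all variables in $I$. In particular $y'_{<e}=y_{<e}$, and hence $y'_e=\phi_e(y_{<e})$. By induction on $e$, every variable in $I$ of level at most $d+1$ takes its value from $y^*$. The case $d=r$ shows that $x(y^*)$ is the only common record.

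Between any two blocks of level greater than $d+1$ lies a copy of $Z_{d+1}$. By maximality of $d$, the interval $I$ has at most one such block. Including the two partial blocks, $z$ is determined by its length, its offset and at most three values. This also holds when $I$ is empty. All offsets in the padding give the same word. The number of common substrings of records of a given length is therefore at most

$$(3\kappa L+1)Q^3\le4\kappa Q^4\le W/2.$$

By Observation 1, the width is at most $W$, and every correct output reveals $y^*$.

The players simulate a $p$-pass algorithm in $p$ rounds by writing its state after each sequence. If $p<r$, Lemma 8 bounds its success probability by

$$\frac1K+\sqrt{\frac{r^3M}{K}}\le\frac1K+\sqrt{\frac{n^3}{M}}<\frac23.$$

Hence $p\ge r$. ∎
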